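\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Equilibria of Competitive Data Markets:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the game in which several buyers pay effort-averse sources for
the same data. The main theorem of Westenbroek, Dong, Ratliff and Sastry
states that this game has either no equilibrium or infinitely many, that
the fixed payments lie in an explicit polytope, and that all equilibria
have the same incentives and efforts. As printed, the theorem is false. We
give a short proof of a corrected version. If there are at least two
buyers and each values every source, the first two assertions hold for the
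full equilibrium set. The third holds for the equilibria that the original
proof computes, but never for a nonempty full equilibrium set, on which
effort is unbounded. If zero valuations are allowed, the equilibrium can
be unique. All of this follows from one equation for the multipliers of
the participation constraints.
\end{abstract}

\section{Introduction}

A buyer of data can seldom see how much care went into a measurement. Cai,
Daskalakis and Papadimitriou~\cite{cai} showed that a lone buyer can
control this effort anyway, by paying each source a fixed amount $c$, less
$d$ times her squared disagreement with the other sources. When several
buyers use the same sources, each benefits from effort that the others pay
for. Westenbroek, Dong, Ratliff and Sastry~\cite{wdrs} modeled this as a
game with coupled constraints. Their Theorem~1 asserts that, if the
buyers' valuations of the sources are non-negative, then:
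\begin{enumerate}
\item there is no equilibrium, or there are infinitely many;
\item the equilibrium $c$ lies in the polytope on which each source is
paid exactly the cost of her effort; and
\item all equilibria have the same $d$ and the same efforts.
\end{enumerate}
Their proof shows by a case analysis that the participation constraints
bind, eliminates $c$, rearranges and differentiates the resulting cost,
and invokes the solvability theorem for Leontief systems. They later
extended the model to more general effort functions~\cite{wdrs2}. Wadhwa
and Dong~\cite{wd} use the same elimination for more general contracts.

The elimination has a gap. Once $c$ has been eliminated, the requirement
that a buyer's expected payments be non-negative restricts her choice of
$d$, and the differentiation ignores this restriction. As a result, the
theorem cannot be proved as printed: assertion~3 fails even in the
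numerical example of~\cite{wdrs}. We prove it with two changes, and show
that neither can be omitted:
\begin{enumerate}
\item valuations are strictly positive, as in
\cite[Theorem~2]{wdrs}, and the tacit assumption of at least two buyers is
made explicit; and
\item assertion~3 is restricted to the equilibria at which no buyer would
gain from being allowed negative payments.
\end{enumerate}

Our proof lets each buyer choose variances and expected payments, rather
than contracts. Her problem is then convex with a linear cost, and one
differentiation describes all equilibria. This replaces the case analysis,
the elimination and the rearrangement. The only outside result used is the
Karush--Kuhn--Tucker (KKT) theorem.

The closest earlier argument is the proof of \cite[Theorem~2]{wd}, which
observes that the participation multipliers equal $1$ when all payments
are positive. We also follow the multipliers when they are smaller than
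$1$, and exploit a scaling symmetry of the equation they satisfy. Letting
one principal choose the aggregate outcome, given the other contracts, is
a standard device in common agency~\cite{bw}. The link between
player-specific multipliers and multiple equilibria goes back to
Rosen~\cite{rosen}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:results}
proves the corrected theorem. Section~\ref{sec:examples} gives
counterexamples to the printed version. Section~\ref{sec:closing}
concludes.

\section{Mathematical formulation}
\label{sec:model}

The model in this section is that of~\cite{wdrs}.

\subsection{Data market}

There are sources $\Sc=\{1,\dots,N\}$, indexed by $i$ and $l$, and buyers
$\Bc=\{1,\dots,M\}$, indexed by $j$ and $k$. Every buyer receives every
reading and uses the readings to estimate a function $f$. Inequalities
between vectors or matrices are entrywise.

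\subsection{Strategic data sources}

Source $i$ chooses an effort $e_i\in\R$. She reports $y_i$, which is
$f(x_i)$ plus independent centered noise of variance
$v_i=\exp(-2\alpha_ie_i)$, where $\alpha_i>0$. Her utility is her expected
income minus $e_i$.

\subsection{Strategic data buyers}

The estimator of buyer $k$ has mean squared error $\sum_i\beta_i^kv_i$.
She benefits from the error of rival $j$ with weight $\delta_j^k$, and
weighs money by $\eta^k>0$. Measured in money, her loss before payments is
$\sum_i\gamma_i^kv_i$, where
\[
\gamma_i^k=\frac{1}{\eta^k}\Big(\beta_i^k-\sum_{j\ne k}\delta_j^k\beta_i^j\Big)
\]
is her \emph{valuation} of source $i$. Her estimate $\hat f^k_{-i}(x_i)$,
formed without $y_i$, has mean squared error
$\sum_{l\ne i}\xi_{i,l}^kv_l$, with $\xi_{i,l}^k\ge0$. We put
$\xi_{i,i}^k=1$.

\subsection{Structure of payment contracts}

Buyer $k$ pays source $i$ the amount
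$c_i^k-d_i^k(y_i-\hat f^k_{-i}(x_i))^2$. Write $D_i=\sum_jd_i^j$. Source
$i$ then minimizes $e_i+D_iv_i$. The game is defined where all $D_i>0$,
and there
\begin{equation}
\label{eq:source}
v_i=\frac{1}{2\alpha_iD_i},\qquad
e_i=-\frac{\ln v_i}{2\alpha_i},\qquad
\frac{\mathrm{d}e_i}{\mathrm{d}v_i}=-D_i .
\end{equation}
The expected payments and the utilities of the sources are
\[
p_i^k=c_i^k-d_i^k\sum_l\xi_{i,l}^kv_l,\qquad u_i=\sum_jp_i^j-e_i .
\]
Given the other contracts, buyer $k$ solves
\begin{equation}
\label{eq:buyer}
\begin{aligned}
\min_{c^k,d^k}\quad&\sum_i\big(\gamma_i^kv_i+p_i^k\big)\\
\text{s.t.}\quad&u_i\ge0,\quad p_i^k\ge0,\quad d_i^k\ge0\qquad(i\in\Sc).
\end{aligned}
\end{equation}
This is problem (19)--(23) of~\cite{wdrs}, whose further constraint
$c_i^k\ge0$ is implied by the others.

\begin{definition}
A profile $(c,d)$ is a \emph{generalized Nash equilibrium (GNE)} if
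$(c^k,d^k)$ solves \eqref{eq:buyer} for every $k$. A GNE is \emph{regular}
if each $(c^k,d^k)$ remains optimal when the constraints $p_i^k\ge0$ are
deleted from \eqref{eq:buyer}.
\end{definition}

A buyer freed of those constraints lowers $c^k$ until $u=0$, whatever
$d^k$ she picks. The regular GNE are therefore the ones found by the
elimination in~\cite{wdrs}. In our notation, the polytope of
\cite[Theorem~1]{wdrs} is
\[
P(d)=\{c:\ u_i=0\text{ and }p_i^k\ge0\text{ for all }i,k\}.
\]

\section{Results}
\label{sec:results}

\begin{theorem}
\label{thm:main}
Let $M\ge2$ and $\gamma>0$.
\begin{enumerate}
\item The set of GNE is empty or infinite.
\item Every GNE $(c,d)$ has $c\in P(d)$.
\item The system
\begin{equation}
\label{eq:leontief}
d_i^k=\gamma_i^k+\sum_{l\ne i}\sum_{j\ne k}\xi_{l,i}^jd_l^j
\qquad(i\in\Sc,\ k\in\Bc)
\end{equation}
has at most one non-negative solution $d^*$. The regular GNE are exactly
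the profiles $(c,d^*)$ with $c\in P(d^*)$, so they share the same $d$ and
the same efforts. Every GNE with $p>0$ is regular.
\end{enumerate}
\end{theorem}

We first describe all GNE by one equation. We use the KKT theorem in the
following form \cite[Sec.~5.5.3]{bv}. Consider a differentiable convex
program on an open convex domain, with finitely many inequality
constraints that some point satisfies strictly. A feasible point is
optimal if and only if some non-negative multipliers, vanishing on the
slack constraints, make the Lagrangian stationary there.

\begin{lemma}
\label{lem:kkt}
Let $\gamma\ge0$. A profile feasible for all buyers is a GNE if and only
if there are $\lambda_i^k\in[0,1]$ such that, for all $i$ and $k$,
\begin{gather}
\label{eq:slack}
\lambda_i^ku_i=0,\qquad(1-\lambda_i^k)p_i^k=0,\\
\label{eq:key}
\lambda_i^kd_i^k=\gamma_i^k+\sum_{l\ne i}\sum_{j\ne k}
\xi_{l,i}^j\,\lambda_l^kd_l^j .
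\end{gather}
It is a regular GNE if and only if these hold with $\lambda\equiv1$.
\end{lemma}

\begin{proof}
Fix the rivals of buyer $k$, and take
$(p^k,v)\in\R^N\times(0,\infty)^N$ as her variables. These determine
$d^k$, and then $c^k$. Her cost is linear. Each $u_i$ is concave, since
the rivals' payments are affine in $v$ and $e_i$ is convex in $v_i$. The
constraint $d_i^k\ge0$ becomes $2\alpha_iv_i\sum_{j\ne k}d_i^j\le1$.
Taking $v$ small and then $p^k$ large satisfies all constraints strictly,
so the KKT theorem applies.

Let $L=\sum_i(\gamma_i^kv_i+p_i^k-\lambda_i^ku_i)$, where
$\lambda_i^k\ge0$ and $\lambda_i^ku_i=0$. The condition for $p_i^k$ is
that $\partial L/\partial p_i^k=1-\lambda_i^k$ be non-negative, and zero
if $p_i^k>0$. The condition for $v_i$ is that $\partial L/\partial v_i$ be
non-positive, and zero if $d_i^k>0$. By \eqref{eq:source},
\[
\frac{\partial L}{\partial v_i}
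=\gamma_i^k+\sum_l\sum_{j\ne k}\xi_{l,i}^j\lambda_l^kd_l^j-\lambda_i^kD_i .
\]
As $\xi_{i,i}^j=1$, this is the right side of \eqref{eq:key} minus the
left side. It is non-negative when $d_i^k=0$, so the condition for $v_i$
is \eqref{eq:key} in every case.

Deleting $p_i^k\ge0$ changes only the condition for $p_i^k$, which becomes
$\lambda_i^k=1$.
\end{proof}

The next fact is the classical weighted row-sum bound for the spectral
radius $\rho$; see \cite[Sec.~8.1]{hj}.

\begin{lemma}
\label{lem:matrix}
If $x=Bx+g$ with $B\ge0$, $x\ge0$ and $g>0$, then $\rho(B)<1$. In
particular, $I-B$ is invertible.
\end{lemma}

\begin{proof}
Note that $x>0$. Let $Bz=\mu z$ with $z\ne0$, scaled so that $|z|\le x$
with equality in some coordinate $a$. Then
$|\mu|x_a=|(Bz)_a|\le(Bx)_a<x_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\gamma>0$, every non-negative solution $(d,\lambda)$ of
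\eqref{eq:key} is strictly positive.

\emph{Part 2.} At a GNE we have $\lambda>0$, so $u=0$ by \eqref{eq:slack}.

\emph{Part 3.} For $\lambda\equiv1$, condition \eqref{eq:slack} says
$u=0$, and \eqref{eq:key} is \eqref{eq:leontief}. A non-negative solution
of \eqref{eq:leontief} is unique by Lemma~\ref{lem:matrix}. If $p>0$, then
\eqref{eq:slack} forces $\lambda\equiv1$.

\emph{Part 1.} In a nonempty finite set of GNE, some member would maximize
$d_1^1/d_1^2$. It therefore suffices to prove the following.
\begin{quote}
$(*)$ For every non-negative solution $(d,\lambda)$ of \eqref{eq:key},
some GNE has a strictly larger ratio $d_1^1/d_1^2$.
\end{quote}
Dividing \eqref{eq:key} by $d_i^k$ gives a system
$\lambda=B(d)\lambda+g(d)$, where $B\ge0$ and $g>0$ are continuous in
$d>0$. By Lemma~\ref{lem:matrix}, $I-B(d)$ is invertible. We can thus
increase $d_1^1$ slightly and still have a positive solution $\lambda$.

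Now replace each $(d_i^k,\lambda_i^k)$ by $(t_id_i^k,\lambda_i^k/t_i)$,
where
\[
t_i=\max\Big\{\frac{1}{2\alpha_iD_i},\ \lambda_i^1,\dots,\lambda_i^M\Big\}.
\]
This changes neither the ratio nor any term of \eqref{eq:key}. Afterwards
$\lambda\le1$ and $e\ge0$, and each source with $e_i>0$ has a buyer $k$
with $\lambda_i^k=1$. Choose $c$ so that one such buyer pays $p_i^k=e_i$
and all remaining expected payments are zero. The profile is feasible and
satisfies \eqref{eq:slack}, so it is a GNE.
\end{proof}

The spectral criterion in the proof of~\cite{wdrs} also follows. Write
\eqref{eq:leontief} as $d=Ad+\gamma$. If $d^*$ exists, then $\rho(A)<1$ by
Lemma~\ref{lem:matrix}. Conversely, if $\rho(A)<1$, then
$d^*=\sum_{n\ge0}A^n\gamma$. In the coordinates $p$, the set $P(d^*)$ is
the product of the simplices $\{p_i\in\R^M:p_i\ge0,\ \sum_kp_i^k=e_i^*\}$,
where $e^*$ is the effort induced by $d^*$. It is empty if some $e_i^*<0$,
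a single point if $e^*=0$, and infinite otherwise. Hence part~1 cannot be
read off from this polytope alone.

We next show that the restriction to regular GNE in part~3 is needed in
every market that has an equilibrium.

\begin{theorem}
\label{thm:unbounded}
Let $M\ge2$ and $\gamma>0$. If a GNE exists, then $\sum_ie_i$ is unbounded
above on the set of GNE.
\end{theorem}

\begin{proof}
At a GNE, $e_i=\sum_kp_i^k\ge0$. A bound on $\sum_ie_i$ would thus bound
each $e_i$, and hence $d$. The pairs $(d,\lambda)$ given by
Lemma~\ref{lem:kkt} would then have a nonempty compact closure. Every
point of this closure solves \eqref{eq:key} and so is positive. The ratio
$d_1^1/d_1^2$ therefore attains a maximum on it, contradicting $(*)$.
\end{proof}

In particular, the social loss $\sum_{i,k}\gamma_i^kv_i+\sum_ie_i$
considered in~\cite{wdrs} is unbounded on the set of GNE.

\section{Examples: Two firms}
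\label{sec:examples}

Throughout this section, $M=2$ and $\alpha_i=1$.

\subsection{Equilibria with different efforts}

Take the market of \cite[Sec.~IV]{wdrs} at $x_1=-1$ and $x_2=1$. There
$\gamma_i^k=1/3$, and $\xi_{i,l}^k=0$ for $i\ne l$. The game splits into
two identical games, one for each source, so we drop the index $i$. For
any $s\ge1/3$, put
\[
d^1=\tfrac13,\quad d^2=s,\quad
p^1=e=\tfrac12\ln\big(2s+\tfrac23\big)>0,\quad p^2=0 .
\]
This is a GNE by Lemma~\ref{lem:kkt}, with $\lambda^1=1$ and
$\lambda^2=1/(3s)$. Both $d$ and $e$ vary with $s$.

Since this contradicts \cite[Theorem~1]{wdrs}, we also check it directly.
For $w>0$, the function $\phi_w(v)=wv-\frac12\ln v$ strictly decreases up
to $v=1/(2w)$ and strictly increases afterwards. The proposed variance is
$\bar v=1/(2s+\frac23)\le\frac34$.

For buyer~1, the constraint $u\ge0$ makes the cost of inducing $v$ at
least $\phi_{s+1/3}(v)-c^2$. This bound is smallest at $\bar v$, where her
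contract attains it.

Buyer~2 currently has cost $\bar v/3$. Inducing $v\ge\bar v$ costs her at
least $v/3$, because $p^2\ge0$. Inducing $v<\bar v$ costs her, because
$u\ge0$, at least
\[
\phi_{2/3}(v)-c^1>\phi_{2/3}(\bar v)-c^1=\bar v/3 .
\]
Neither buyer can improve. Buyer~2 already pays nothing, so a weaker
incentive would worsen her data without saving her money.

\subsection{Zero valuations}

Part~1 of Theorem~\ref{thm:main} fails if we assume only $\gamma\ge0$. Let
$N=4$, $\xi\equiv1$, and
\[
\gamma^1=(1,1,0,0),\qquad\gamma^2=(0,0,1,1).
\]
These values arise when both buyers fit an affine function by least
squares to readings at the corners of a square. If buyer~1 averages her
error over $x_1,x_2$ and buyer~2 over $x_3,x_4$, then
$\beta^1=(5,5,1,1)/16$ and $\beta^2=(1,1,5,5)/16$. Take $\delta=1/5$ and
$\eta=3/10$.

Consider any GNE, and let $q\in\{1,2\}$ and $r\in\{3,4\}$. By
\eqref{eq:key},
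\[
\lambda_q^1d_q^1>\lambda_r^1d_r^2,\qquad
\lambda_r^1d_r^1\ge\lambda_q^1d_q^2 .
\]
Multiply the first inequality by $d_r^1$, apply the second, and cancel
$\lambda_q^1>0$. This gives $d_q^1d_r^1\ge d_q^2d_r^2$, strictly if
$d_r^1>0$. By symmetry the reverse inequality holds, strictly if
$d_q^2>0$. Hence $d_r^1=d_q^2=0$.

Equation \eqref{eq:key} for $k=1$ and $i=3,4$ now gives
$\lambda_l^1d_l^2=0$ for all $l$, and therefore $\lambda_q^1d_q^1=1$.
Since $d_r^2=D_r>0$, it also gives $\lambda_r^1=0$, so $p_r^1=0$. By
symmetry $p_q^2=0$. From $d_q^1\ge1$ we get $p_q^1\ge e_q>0$. Thus
$\lambda_q^1=1$, $d_q^1=1$ and $u_q=0$, and likewise for buyer~2 at $r$.

The only candidate is therefore $d=\gamma$ with $p=(\frac12\ln2)\gamma$.
It satisfies Lemma~\ref{lem:kkt} with $\lambda=\gamma$. This market has
exactly one GNE.

Parts~2 and~3 also fail for $\gamma\ge0$. Let $N=2$, $\xi\equiv1$,
$\gamma\equiv0$ and $d\equiv s>0$. For $s<1/4$, the choice $p=0$,
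$\lambda=0$ gives a GNE with $u>0$. For every $s\ge1/4$, each point of the
nonempty set $P(d)$ gives a regular GNE.

\section{Closing remarks}
\label{sec:closing}

The Leontief system of~\cite{wdrs} is the case $\lambda\equiv1$ of
equation \eqref{eq:key}. With positive valuations, positivity of the
multipliers gives the polytope, and rescaling them gives the dichotomy
between no equilibrium and infinitely many. The ambiguity in these markets
is greater than was claimed: it extends from who pays for the effort to
how much effort is exerted. A finite price of anarchy for this mechanism
therefore requires a selection among equilibria, such as regularity.

\end{document}
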